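\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
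\newcommand{\ind}{\mathbf 1}

\title{Risk Differences at Every Resolution:\\
Differential Gaussian Transfer and Its Lattice Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local asymptotic normality does not determine the difference between the risks
of two experiments that merge as the sample grows.  We give a first-order
theory of this difference for i.i.d.\ models that depend smoothly on a
calibration variable.  The models are identifiable, with a compact convex
parameter set in $\R^d$, nonsingular information, common support, and
exponentially integrable log-likelihood derivatives.  No Blackwell order is
assumed.  For arbitrary priors and losses in $[0,1]$, both allowed to depend on
$n$, the derivative of the Bayes risk is asymptotically a Gaussian term plus a
correction confined to a Voronoi cell of the group generated by score
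differences.  If the score is nonlattice at every parameter value, the
correction vanishes.  Le Cam's deficiency between two calibrations then has its
Gaussian first-order value, however fast they merge, and so does the deficiency
caused by one missing observation.  If the calibration displaces a lattice of
scores at an interior parameter value, the Gaussian formula fails for tests of
two simple hypotheses.  For lattice exponential families at separations
$o(1/n)$ we find the exact deficiency constant, which for Poisson thinning is
twice the Gaussian one.  A joint sample--menu law for vector parameters
follows at fixed localization radius, for nonlattice scores or quadratic loss,
under uniqueness and linear-growth conditions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two designs are usually compared through their Gaussian limit experiments.
The error of that comparison tends to zero with the sample size, so it is
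informative when the designs stay apart.  It gives no answer when they are
closer than the approximation error.  \citet{Song2026} calls this the
resolution problem.  It arises there because a growing menu of installed
experiments can approach an oracle experiment at an arbitrarily fast rate.
This paper asks when the Gaussian limit gives the right risk difference at all
such rates and for all decision problems.

Let $\cE_a^n$ consist of $n$ independent observations from $P_{\theta,a}$,
where $\theta$ is unknown and the calibration $a$ is known.  We need the
derivative of the Bayes risk in $a$.  If $L$ is the realized loss of a Bayes
rule and $A=\partial_a\log p_{\theta,a}$, this derivative is
\[
 D_n=\E\Bigl\{L\sum_{i=1}^nA(X_i)\Bigr\},
\]
where the expectation includes the prior.  For a general rule this expression
can be of order $\sqrt n$.  The Gaussian limit predicts instead the bounded
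quantity
\[
 G_n=-\tfrac12\E\bigl\{L\,(Z_n\T BZ_n-\tr B)\bigr\},
 \qquad B=I^{-1/2}(\partial_aI)I^{-1/2},
\]
with $I$ the Fisher information and $Z_n$ the standardized score sum for
$\theta$.

\citet{Song2026} proves a transfer of this kind for a scalar parameter,
squared-error loss, and local priors, when changing the calibration is a
parameter-free Markov degradation.  The proof uses the Dirichlet form of the
degradation generator and gives error rates.  That paper leaves vector
parameters and unordered families open, and suggests that an extension to
general regular families may be impossible without an ordered degradation.

The closest earlier work on general losses concerns additional observations,
a question raised by \citet{LeCam1974}.  For one-parameter exponential
families, \citet{Helgeland1982} places the deficiency caused by one missing
observation asymptotically between its Gaussian value and twice that value.
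\citet{Mammen1986} obtains its order under dimensionality conditions and shows
that the Gaussian and binomial families are opposite extremes.  A lattice
effect is thus already visible in these papers.  To our knowledge, the sharp
constants available there concern exponential families.
\citet{AxelrodEtAl2024} study the related rates of sample amplification, and
\citet{KeppoEtAl2008} study the marginal value of information for two states
through a diffusion limit.  Exact Blackwell dominance in large samples
\citep{MuEtAl2021,FarooqEtAl2024} is governed by R\'enyi divergences and is a
different question from the size of a risk difference.

Our main result, Theorem~\ref{thm:tangent}, holds for the smooth models of
Assumption~\ref{ass:model}.  For any sequence of priors and of losses in
$[0,1]$, every limit point of $D_n$ has the form
\begin{equation}
 \int\bigl\{-\tfrac12\tr(M\,\partial_aI)+c\cdot J\bigr\}\dd\pi,
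 \qquad
 |c\cdot\gamma|\leq\tfrac12\gamma\T M\gamma\quad(\gamma\in\Gamma).
 \label{eq:intro}
\end{equation}
The first term is the limit of $G_n$.  In the second, $J$ is the covariance of
$A$ with the score for $\theta$, and $\Gamma$ is the closed group generated by
differences of that score.  The constraint places $c$ in a Voronoi cell of
$\Gamma$.  For a nonlattice score, $\Gamma=\R^d$ and the cell is a point.
Neither a density for the score nor Cram\'er's condition is needed.  The
dividing line is thus the one found by \citet{Esseen1945} for the first
correction to the central limit theorem, although here there is no lower limit
on the separation being resolved.

When the score is nonlattice throughout the parameter set, \eqref{eq:intro}
gives the sharp first-order deficiency between merging calibrations
(Theorem~\ref{thm:deficiency}).  The same argument gives the sharp deficiency
for one additional observation (Theorem~\ref{thm:one-more}).  If $J$ has a
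component in a lattice direction at an interior point, Gaussian transfer fails
(Theorem~\ref{thm:dichotomy}).  In lattice exponential families the Voronoi
bound is sharp, and it determines the deficiency at separations $o(1/n)$
(Theorem~\ref{thm:lattice}).

The proof uses no Edgeworth expansion or local limit theorem.  A Bayes rule
cannot be improved by falsifying a block of its observations.  This gives
inequalities like those of incentive compatibility \citep{Rochet1987}.  A block
of fixed size affects a symmetric rule almost additively, so in the limit the
inequalities hold on a group, where they force linearity.

Section~\ref{sec:setting} sets up the model and proves the replacement
inequality.  Section~\ref{sec:tangent} derives \eqref{eq:intro}.
Section~\ref{sec:transfer} treats Gaussian transfer and deficiencies, and
Section~\ref{sec:models} treats lattice families and menus.
Section~\ref{sec:discussion} describes the limits of the results.  The
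appendix proves a plug-in expansion.

\section{Calibrated experiments and a replacement inequality}
\label{sec:setting}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior.  Let
$\Theta^+$ be a compact convex neighborhood of $\Theta$, and let
$\cA\subset\R^p$ be open and convex.  Observations lie in a standard Borel
space $\cX$, and $\cE_a^n=\{P_{\theta,a}^n:\theta\in\Theta\}$.

\begin{assumption}[Smooth calibrated model]
\label{ass:model}
For $\theta$ in a neighborhood of $\Theta^+$ and $a\in\cA$, the law
$P_{\theta,a}$ has a strictly positive density $p_{\theta,a}$ with respect to
a $\sigma$-finite measure $\mu$.  The function $\log p_{\theta,a}(x)$ is three
times continuously differentiable in $(\theta,a)$.  Its derivatives of orders
one to three are bounded by $W(x)\geq1$, where
$\sup_{\theta,a}\E_{\theta,a}e^{\eps_0W}<\infty$ for some $\eps_0>0$.  For each
$a$, the map $\theta\mapsto P_{\theta,a}$ is injective on $\Theta$ and has
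nonsingular Fisher information there.
\end{assumption}

This assumption is in force throughout.  Fix $v\in\R^p$ and let a dot denote
$v\cdot\nabla_a$.  Suppressing $(\theta,a)$, put
\[
 S=\nabla_\theta\log p,\qquad A=v\cdot\nabla_a\log p,\qquad
 I=\E SS\T,\qquad J=\E AS.
\]
Then $\nabla_\theta A=\dot S$ and
\begin{equation}
 \dot I=\E(ASS\T+\dot SS\T+S\dot S\T).
 \label{eq:Idot}
\end{equation}
Let $\Gamma=\Gamma(\theta,a)$ be the closed subgroup of $\R^d$ generated by
differences of support points of $S$.  It spans $\R^d$, so it is the direct sum
of a linear subspace $\Gamma^\circ$ and a full lattice in a complementary
subspace.  The score is \emph{nonlattice} if $\Gamma=\R^d$.  Equivalently,
$|\E e^{i\omega\cdot S}|<1$ for all $\omega\neq0$.

For a symmetric matrix $C$, let $\widetilde C=I^{-1/2}CI^{-1/2}$, with positive
part $\widetilde C_+$.  With $Z\sim N(0,\Id)$, define
\[
 \Omega_C(z)=z\T\widetilde Cz-\tr\widetilde C,\qquad
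 \kappa(C)=\tfrac14\E\bigl|Z\T\widetilde C_+Z-\tr\widetilde C_+\bigr|.
\]
Also write $Z_n=(nI)^{-1/2}\sum_{i\leq n}S(X_i)$ and $|s|_M^2=s\T Ms$.

A \emph{decision problem} consists of a prior $\pi$ on $\Theta$, an action
space, and a measurable loss with values in $[0,1]$.  We consider problems
having a measurable rule that minimizes posterior expected loss at every
sample.  This includes all problems with finitely many actions.  Let $r_n(a)$
be the Bayes risk and $L(\theta,x)$ the loss of a Bayes rule at $x\in\cX^n$.
Put
\[
 D_n=\int\E_\theta\Bigl\{L\sum_{i\leq n}A(X_i)\Bigr\}\dd\pi,\qquad
 G_n=-\frac12\int\E_\theta\{L\,\Omega_{\dot I}(Z_n)\}\dd\pi.
\]
The risk of any fixed rule has first derivative $O(\sqrt n)$ and second
derivative $O(n)$ in $a$.  Hence $r_n$ is Lipschitz.  Wherever it is
differentiable along a line, its derivative equals that of the risk of any
Bayes rule held fixed.  Therefore
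\begin{equation}
 r_n(a+\eps v)-r_n(a)=\int_0^\eps D_n(a+sv)\dd s.
 \label{eq:envelope}
\end{equation}

The deficiency $\delta(\cE,\mathcal F)$ is the infimum, over Markov kernels
applied to $\cE$, of the worst-case total variation error in reproducing
$\mathcal F$.  Total variation takes values in $[0,1]$.  The deficiency bounds
the excess Bayes or minimax risk of $\cE$ over $\mathcal F$ in every decision
problem.  By the randomization criterion, it equals the supremum of the excess
Bayes risk over \emph{finite} problems, meaning those with finitely many
actions and a finitely supported prior \citep{LeCam1964,Torgersen1991}.

Averaging $L$ over permutations of the sample changes none of $r_n,D_n,G_n$.
We therefore take $L$ symmetric.  Bayes optimality gives
\begin{equation}
 \int\{L(\theta,y)-L(\theta,x)\}\,p^n_\theta(x)\,\pi(\mathrm d\theta)\geq0,
 \qquad x,y\in\cX^n.
 \label{eq:bayes}
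\end{equation}
Let $H_n(\theta;x_1,x_2)$ be $n$ times the second-order Hoeffding projection of
$L(\theta,\cdot)$ under $P_\theta^n$.  It is symmetric and centered in each
argument.  For centered $f,g$ it satisfies
$\E\{H_nf(X_1)g(X_2)\}=n\E\{Lf(X_1)g(X_2)\}$.  Bessel's inequality gives
$\|H_n\|_{L^2(P_\theta^2)}\leq1$.

Fix a block size $m$.  From now on $X=(X_1,\ldots,X_m)$, and $Y$ is an
independent block with the same law.  When $S$, or one of the functions
$\beta$ below, is evaluated at a block, we mean the sum over its entries.  A
function of $(\theta,a)$ and finitely many observations is \emph{admissible}
if it and its first two $\theta$-derivatives are continuous in $(\theta,a)$ and
bounded by a polynomial in the $W(x_i)$.  This class contains $A$ and $S$.  It
is closed under sums, products, and integration of an observation against
$P_{\theta,a}$.  For admissible $f$ on $\cX^m$ that is centered under every
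$P^m_{\theta,a}$, put
\[
 \cD_n(f)=n\int\E_\theta\{Lf(X)\}\dd\pi.
\]
In particular, $D_n=\cD_n(A)$.

\begin{lemma}[Plug-in expansion]
\label{lem:plug}
Fix $a_0\in\cA$ and $\eta>0$.  For $a$ near $a_0$ there are estimators
$\widehat\theta\in\Theta^+$, computed from $X_{m+1},\ldots,X_n$, and bounded
centered functions $\psi=\psi_{\theta,a}:\cX\to\R^d$, continuous in
$(\theta,a)$, with the following properties.  First,
$\E|\widehat\theta-\theta|=O(n^{-1/2})$.  Second, at $a_0$,
$\sup_\Theta\|\psi-I^{-1}S\|_{L^2(P_\theta)}\leq\eta$.  Third, let
$F(\theta,\tau,\cdot)$ be centered and uniformly bounded in $L^1(P_\theta^m)$
for $\tau\in\Theta^+$.  Suppose that it and its first two $\tau$-derivatives
are uniformly bounded in $L^2(P_\theta^m)$ for $\tau$ within a fixed distance
of $\theta$.  Then
\begin{equation}
 n\E\{LF(\theta,\widehat\theta,X)\}
 =n\E\{LF(\theta,\theta,X)\}
  +\E\{\beta_n(X)\cdot\nabla_\tau F(\theta,\theta,X)\}+O(n^{-1/2}),
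 \label{eq:plug}
\end{equation}
where $\beta_n(x_1)=\E\{H_n(\theta;x_1,X_2)\psi(X_2)\}$.  The errors are
uniform in $\theta\in\Theta$, in $a$ near $a_0$, and in symmetric $L$ with
values in $[0,1]$.
\end{lemma}

The proof is in Appendix~\ref{app:plug}.  For an admissible weight
$u_\theta(x,y)\geq0$ on $\cX^m\times\cX^m$, define its \emph{outflow} by
\[
 f_\theta(x)=\int\{u_\theta(x,y)-u_\theta(y,x)\}P_\theta^m(\mathrm dy).
\]
Let $L^Y$ denote $L$ with $X$ replaced by $Y$, and put
\[
 s_n(u)=n\int\E_\theta\Bigl\{(L^Y-L)\,u_{\widehat\theta}(X,Y)
   \frac{p^m_{\widehat\theta}(Y)}{p^m_\theta(Y)}\Bigr\}\dd\pi.
\]

\begin{proposition}[Replacement inequality]
\label{prop:replace}
We have $s_n(u)\geq0$ and, uniformly over decision problems and $a$ near $a_0$,
\begin{equation}
\begin{split}
 -s_n(u)=\cD_n(f)+\int\E\bigl[&\beta_n(X)\cdot\nabla_\theta f(X)\\
 &+u(Y,X)\,\beta_n(X)\cdot\{S(Y)-S(X)\}\bigr]\dd\pi+O(n^{-1/2}).
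\end{split}
\label{eq:replace}
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{eq:bayes} to two samples that agree outside their first blocks
$x$ and $y$.  Multiply by $u_{\widehat\theta}(x,y)p^m_{\widehat\theta}(y)$,
which is nonnegative and free of $\theta$, and integrate.  This gives
$s_n(u)\geq0$.  Exchanging the two blocks in the term containing $L^Y$ gives
$-s_n(u)=n\int\E\{LF(\theta,\widehat\theta,X)\}\dd\pi$, where
\[
 F(\theta,\tau,x)=\int u_\tau(x,y)P_\tau^m(\mathrm dy)
 -\frac{p^m_\tau(x)}{p^m_\theta(x)}\int u_\tau(y,x)P_\theta^m(\mathrm dy).
\]
This function is centered.  It meets the other conditions of
Lemma~\ref{lem:plug} because $p_\tau/p_\theta\leq e^{C|\tau-\theta|W}$.  At
$\tau=\theta$ it equals $f$, and direct differentiation gives
\[
 \nabla_\tau F=\nabla_\theta f+\int u(y,x)\{S(y)-S(x)\}P_\theta^m(\mathrm dy).
\]
Now use \eqref{eq:plug}.
\end{proof}

Every centered admissible $f$ is the outflow of the admissible weight
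\begin{equation}
 u(x,y)=\tfrac12\Bigl[f(x)-f(y)+\sqrt{\eps^2+\{f(x)-f(y)\}^2}\Bigr],
 \qquad\eps>0.
 \label{eq:weight}
\end{equation}

\begin{theorem}[Uniform Lipschitz bound]
\label{thm:lipschitz}
For each compact convex $\cK\subset\cA$ and each centered admissible $f$, the
quantity $\cD_n(f)$ is bounded uniformly over $n$, $a\in\cK$, and decision
problems.  Moreover, $\delta(\cE_a^n,\cE_b^n)\leq C_\cK|a-b|$ for all $n$ and
all $a,b\in\cK$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:replace} to the weights \eqref{eq:weight} for $f$ and $-f$.
The integral is bounded because $\|H_n\|\leq1$, and finitely many neighborhoods
cover $\cK$.  For the last assertion take $f=A$, with $v$ ranging over a basis,
and use \eqref{eq:envelope}.
\end{proof}

Since $D_n$ is linear in $v$, this bound also allows $v$ to be replaced by a
sequence $v_n\to v$ in the limit statements below.

\section{The derivative of the Bayes risk}
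\label{sec:tangent}

We first record why inequalities that hold for all block sizes force
linearity.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $U$ be a centered function of one observation.  Let $\Delta S$ and
$\Delta U$ be the differences of the sums of $S$ and $U$ over two independent
blocks of size $m$.
\begin{enumerate}
\item If $U$ is $\R^d$-valued and $\Delta S\cdot\Delta U\geq0$ almost surely for
every $m$, then $U=MS$ for a matrix $M$ with $s\T Ms\geq0$ for all $s$.
\item If $U$ is real, $M\succeq0$, and $|\Delta U|\leq\frac12|\Delta S|_M^2$
almost surely for every $m$, then $U=c\cdot S$, where
$|c\cdot\gamma|\leq\frac12|\gamma|_M^2$ for all $\gamma\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf G$ be the closed group generated by differences of support points
of $(S,U)$.  A sum of $m$ such differences lies in the support of
$(\Delta S,\Delta U)$.  Thus the assumed inequality holds on all of
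$\mathsf G$.

In the first case the inequality is homogeneous.  It extends to rational
combinations of elements of $\mathsf G$, and then to the linear span.  The span
projects onto $\R^d$ because $I$ is nonsingular.  If it contained $(0,y)$ with
$y\neq0$, it would contain $(-y,y'+ty)$ for some $y'$ and all $t$, which
violates the inequality for large $t$.  Hence the span is the graph of a matrix
$M$.  So $U-MS$ is constant, and centering makes it zero.

In the second case, projection of $\mathsf G$ onto $\R^d$ is injective and
proper.  Its image is therefore closed and equals $\Gamma$.  Thus $\mathsf G$
is the graph of a homomorphism $\Gamma\to\R$, which the inequality makes
continuous.  Such a homomorphism is the restriction of a linear form $c$.
Centering again gives $U=c\cdot S$.
\end{proof}

\begin{theorem}[Tangent law]
\label{thm:tangent}
Let $a_n\to a\in\cA$.  For each $n$ take any decision problem, with prior
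$\pi_n$, and any Bayes rule in $\cE^n_{a_n}$.  Every subsequence has a further
subsequence along which $\pi_n$ converges weakly to some $\pi$ and the
following statements hold, for measurable $M(\theta)\succeq0$ and
$c(\theta)\in\R^d$.  Limiting quantities are evaluated at $(\theta,a)$.
\begin{enumerate}
\item For every continuous field $C(\theta)$ of symmetric matrices,
\begin{equation}
 \int\E_\theta\{L\,\Omega_C(Z_n)\}\dd\pi_n\longrightarrow\int\tr(MC)\dd\pi.
 \label{eq:M}
\end{equation}
In particular, $G_n\to-\frac12\int\tr(M\dot I)\dd\pi$.
\item The derivative satisfies
\begin{equation}
 D_n-G_n\longrightarrow\int c\cdot J\dd\pi.
 \label{eq:tangent}
\end{equation}
\item For $\pi$-almost every $\theta$, all $\gamma\in\Gamma$, and all symmetric
$C$,
\begin{equation}
 |c\cdot\gamma|\leq\tfrac12|\gamma|_M^2,\qquad
 \tfrac12\tr(MC)\leq\kappa(C).
 \label{eq:voronoi}
\end{equation}
In particular, $c$ is orthogonal to $\Gamma^\circ$.
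\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Passage to the limit.}  Choose a subsequence along which $\pi_n\to\pi$
and $D_n$ converges.  Let $\mathbb H=L^2(\mu\otimes\mu)$.  On the separable
space $C(\Theta;\mathbb H)$, the functionals
\[
 w\longmapsto\int\bigl\langle
 H_n(\theta)\sqrt{p_{\theta,a_n}\otimes p_{\theta,a_n}},\,w_\theta
 \bigr\rangle\dd\pi_n
\]
are bounded by $\int\|w_\theta\|\dd\pi_n$.  Along a further subsequence they
converge to a functional bounded by $\int\|w_\theta\|\dd\pi$.  The limit is
represented in the same way by a kernel $H(\theta)$ of norm at most one,
symmetric and centered in each argument.

The diagonal terms of the quadratic form $\Omega_C(Z_n)$ have centered sum
$O(n^{-1/2})$ in $L^2$.  Therefore
\[
 \E\{L\,\Omega_C(Z_n)\}=\E\{H_nS(X_1)\T I^{-1}CI^{-1}S(X_2)\}+O(n^{-1/2}).
\]
This proves \eqref{eq:M} with the bounded symmetric matrix
\begin{equation}
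 M=I^{-1}\E\{H\,S(X_1)S(X_2)\T\}I^{-1}.
 \label{eq:Mdef}
\end{equation}

Fix a Banach limit along the subsequence, and let $\cD(f)$ be its value on the
bounded sequence $\cD_n(f)$.  Then $\cD$ is linear.  The integral in
\eqref{eq:replace} pairs $H_n$ with a test function that, after multiplication
by $\sqrt{p\otimes p}$, is continuous from $(\theta,a)$ into $\mathbb H$ by
dominated convergence.  We may thus pass to the limit and then let $\eta\to0$
in Lemma~\ref{lem:plug}.  With
$\beta(x_1)=I^{-1}\E\{H(\theta;x_1,X_2)S(X_2)\}$, we obtain
\begin{equation}
 \cD(f)+\int\E\bigl[\beta(X)\cdot\nabla_\theta f(X)
 +u(Y,X)\,\beta(X)\cdot\{S(Y)-S(X)\}\bigr]\dd\pi\leq0
 \label{eq:limit}
\end{equation}
for every block size and every admissible weight $u$ with outflow $f$.

\emph{The function $\beta$ is linear in the score.}  Take
$u=\chi(\theta)u_0(x,y)$, with $\chi\geq0$ smooth and $u_0\geq0$ bounded and
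symmetric.  Its outflow is zero.  Symmetrizing \eqref{eq:limit} gives
$\int\chi\,\E(u_0\,\Delta\beta\cdot\Delta S)\dd\pi\geq0$.  The product
$\Delta\beta\cdot\Delta S$ is symmetric in the two blocks, so it is nonnegative
almost everywhere.  This holds for all $m$.  By Lemma~\ref{lem:rigid}, for
almost every $\theta$, $\beta$ is a matrix times $S$, and the quadratic form of
that matrix is nonnegative.  The matrix is $\E(\beta S\T)I^{-1}$, which is
\eqref{eq:Mdef}.  Thus $\beta=MS$ and $M\succeq0$.

\emph{The remainder functional.}  For centered admissible $f$ on $\cX^m$,
define
\begin{equation}
 \cR(f)=\cD(f)+\int\E\bigl\{S(X)\T M\nabla_\theta f(X)
        +\tfrac12f(X)|S(X)|_M^2\bigr\}\dd\pi.
 \label{eq:R}
\end{equation}
This value is unchanged by permuting the arguments of $f$ or adding a dummy
argument.  Insert the identity
$s\T M(s'-s)=\frac12(|s'|_M^2-|s|_M^2-|s'-s|_M^2)$ into \eqref{eq:limit}.  The
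result is
\begin{equation}
 \cR(f)\leq\frac12\int\E\{u(X,Y)|\Delta S|_M^2\}\dd\pi.
 \label{eq:cost}
\end{equation}
Using \eqref{eq:weight} for $\pm f$ and letting $\eps\to0$ gives
$|\cR(f)|\leq C(\int\E f^2\dd\pi)^{1/2}$.  Centered admissible functions are
dense among the functions in $L^2(\pi(\mathrm d\theta)P_\theta^m(\mathrm dx))$
that are centered for almost every $\theta$.  Hence there is a unique such
function $g_m$ with $\cR(f)=\int\E(fg_m)\dd\pi$.  By uniqueness, $g_m$ is
symmetric and $(g_m)_{m\geq1}$ is a martingale for almost every $\theta$.

If $f$ is the outflow of $u$, then $\E(fg_m)=\E[u(X,Y)\{g_m(X)-g_m(Y)\}]$.
Product weights $\chi u_0$ in \eqref{eq:cost}, now without symmetry, give
\begin{equation}
 |g_m(x)-g_m(y)|\leq\tfrac12|S(x)-S(y)|_M^2
 \label{eq:gm}
\end{equation}
for almost every $(\theta,x,y)$.  Fix a typical $\theta$.  The inequality is a
closed condition, so it holds for all pairs of support points of $(S,g_m)$.
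It therefore holds for \emph{all} $x,y$ in a set of full $P_\theta^m$-measure.

\emph{The remainder is linear in the score.}  For almost every $(x_1,y_1)$,
\[
 g_m(x_1,X_2,\ldots,X_m)-g_m(y_1,X_2,\ldots,X_m),\qquad m\geq1,
\]
is a martingale, and \eqref{eq:gm} bounds it uniformly in $m$.  Its limit is
invariant under finite permutations of $X_2,X_3,\ldots$, and is constant by the
zero-one law of \citet{HewittSavage1955}.  So the martingale equals its first
term $g_1(x_1)-g_1(y_1)$.  Changing one coordinate at a time gives
$g_m(x)=\sum_ig_1(x_i)$.  Lemma~\ref{lem:rigid} now yields $g_1=c\cdot S$ and
the first inequality in \eqref{eq:voronoi}.  The vector $c=I^{-1}\E(g_1S)$ is
measurable in $\theta$.  We have shown that
\begin{equation}
 \cR(f)=\int c\cdot\E\{f(X)S(X)\}\dd\pi.
 \label{eq:Rlinear}
\end{equation}
Take $f=A$.  By \eqref{eq:Idot}, the integral in \eqref{eq:R} is
$\frac12\int\tr(M\dot I)\dd\pi$, which proves \eqref{eq:tangent}.  For
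$\gamma\in\Gamma^\circ$, replacing $\gamma$ by $t\gamma$ and letting $t\to0$
gives $c\cdot\gamma=0$.

Finally, put $M'=I^{1/2}MI^{1/2}$.  Apply \eqref{eq:M} with
$C=\chi(\theta)I^{1/2}C_0I^{1/2}$, where $\chi\geq0$ and $C_0$ runs through a
countable dense set of symmetric matrices.  Since $0\leq L\leq1$, the central
limit theorem, uniformly in $\theta$ and with bounded fourth moments, gives
\[
 \tr(M'C_0)\leq\E(Z\T C_0Z-\tr C_0)_+=\tfrac12\E|Z\T C_0Z-\tr C_0|
\]
for almost every $\theta$ and all $C_0$.  Thus
$\tr(MC)\leq\tr(M'\widetilde C_+)\leq2\kappa(C)$.
\end{proof}

The binary, Poisson, and negative-binomial models of \citet{Song2026} have
lattice scores, yet no correction appears in that paper.  The reason is the
loss function.

\begin{proposition}[Quadratic loss]
\label{prop:quadratic}
In Theorem~\ref{thm:tangent}, suppose that $\pi_n$ is supported within
$O(n^{-1/2})$ of a point.  Suppose that the loss is $|t-b_n(\theta)|^2$, where
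actions and values of $b_n$ range over a compact convex Euclidean set of
diameter at most one.  Then $c=0$.
\end{proposition}

\begin{proof}
Take $m=1$ and a bounded weight $u$ free of $\theta$, and let
$u^*(x,y)=u(y,x)$.  Their outflows are $f$ and $-f$.  The Bayes rule is the
posterior mean $T$, so \eqref{eq:bayes} equals
$|T(x)-T(y)|^2\int p_\theta^n(x)\dd\pi_n$.  Hence
\[
 s_n(u)-s_n(u^*)=n\int\E\Bigl[|T^Y-T|^2u(X,Y)
 \Bigl\{\frac{p_{\widehat\theta}}{p_\theta}(Y)
       -\frac{p_{\widehat\theta}}{p_\theta}(X)\Bigr\}\Bigr]\dd\pi_n.
\]
The log-ratio of the two posteriors has oscillation at most
$C\{W(X)+W(Y)\}/\sqrt n$, and this also bounds $|T^Y-T|$.  The display is
therefore $O(\sup_\theta\E|\widehat\theta-\theta|)=o(1)$.  By
\eqref{eq:replace} and the calculation leading to \eqref{eq:cost}, its Banach
limit is $-2\cR(f)+O(\eta)$.  Thus $\cR(f)=0$.  Weights depending only on $x$
give all centered bounded functions as outflows, and \eqref{eq:Rlinear} gives
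$c=0$.
\end{proof}

\section{Differential Gaussian transfer}
\label{sec:transfer}

Fix an interior point $\theta_0$.  A \emph{local problem} has parameter
$\theta=\theta_0+h/\sqrt n$, with $h$ in a compact set $\cH$.  Its action space
is compact metric, and its loss is a fixed continuous function of $h$ and the
action.  Its Gaussian version observes $h+I^{-1/2}Z$.

\begin{lemma}[Gaussian reference]
\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item Let $a_n\to a$, and let the priors on $\cH$ converge weakly.  Then the
Bayes risks of a local problem converge to the Gaussian Bayes risk.  If the
Gaussian Bayes action is almost everywhere unique, then
$\E\{L\,\Omega_C(Z_n)\}$, averaged over the prior, also converges to its
Gaussian value.
\item For each symmetric $C$ and $\eta>0$, there is a finite Gaussian problem
with almost everywhere unique Bayes action and
$\frac12\E\{L\,\Omega_C(Z)\}\geq\kappa(C)-\eta$.
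\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_n=n^{-1/2}\sum_iS_{\theta_0,a_n}(X_i)$.  The log-likelihood ratio is
$h\cdot V_n-h\T Ih/2+o_P(1)$, uniformly on $\cH$.  This holds under $\theta_0$
by Taylor's theorem, and under local alternatives by contiguity.  The posterior
expected losses thus differ from the Gaussian ones at $I^{-1}V_n$ by $o_P(1)$,
uniformly in the action.  The first statement follows from Le Cam's third
lemma, continuity of a unique minimizer, and the bounded fourth moments of
$Z_n$.

For the second, rescale so that $I=\Id$.  Let
$\ell(z)=\ind\{z\T C_+z>\tr C_+\}$.  In the Gaussian shift on $\R^d$ with
precision $\Id+sC$, the minimax risk for the loss $\ell(t-h)$ is
$\E\ell\{(\Id+sC)^{-1/2}Z\}$, by Anderson's lemma
\citep[Proposition~8.6]{vanDerVaart1998}.  Its derivative at zero is
$-\frac12\E\{\ell(Z)\Omega_C(Z)\}=-\kappa(C)$, since the positive and negative
parts of $C$ involve independent coordinates.  For small $s_0>0$, the
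randomization criterion gives a finite problem whose Bayes risk falls by at
least $s_0\{\kappa(C)-\eta/2\}$ on $[0,s_0]$.  At some $s$ in this interval its
derivative is at most $-\kappa(C)+\eta/2$.  After rescaling $h$, that
derivative is $-\frac12\E\{L\,\Omega_{C_s}(Z)\}$ with
$C_s=C(\Id+sC)^{-1}=C+O(s_0)$.  This gives the inequality.  Merge actions with
the same losses on the support of the prior.  Ties then occur only at zeros of
nonzero finite exponential sums, which form a null set.
\end{proof}

\begin{theorem}[Criterion for Gaussian transfer]
\label{thm:dichotomy}
Fix $a$ and $v$.  If $J\in\Gamma^\circ$ at every $\theta\in\Theta$, then
$D_n-G_n\to0$ for every sequence $a_n\to a$, uniformly over all decision
problems and Bayes rules.  If $J\notin\Gamma^\circ$ at some interior point,
this conclusion fails for tests of two simple hypotheses.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:tangent}, which applies to
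any sequence of problems.

Suppose $J\notin\Gamma^\circ$ at an interior point $\theta_0$.  There is
$\omega\in\R^d$ with $\omega\cdot\Gamma\subset\Z$ and $\omega\cdot J\neq0$.
Test $\theta_\pm=\theta_0\pm\omega/\sqrt n$ under zero-one loss.  At
calibration $a$, the sum $V=\sum_i\omega\cdot S_{\theta_0}(X_i)$ lies in
$z_n+\Z$ for some $z_n\in[0,1)$.  The second-order Taylor terms cancel, so
\[
 \log(p_+^n/p_-^n)=2n^{-1/2}(V+b_n+e_n),
\]
where $b_n$ is bounded and deterministic and $\E_\pm e_n^2=O(1/n)$.  Indeed,
$b_n+e_n$ is an average of i.i.d.\ variables bounded by $CW$, and we take $b_n$
to be its mean under $\theta_0$.

For $s\in\{1/4,3/4\}$, choose prior weights with
$\log(\pi_-/\pi_+)=2n^{-1/2}(z_n+s+b_n)$.  The Bayes test selects $\theta_+$
when $V+e_n>z_n+s$.  It can differ from $\varphi=\ind\{V>z_n+1/2\}$ only when
$|e_n|\geq1/4$, and on the disagreement set the absolute posterior log-odds
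are at most $2|e_n|/\sqrt n$.  So $\varphi$ is within
$8n^{-1/2}\max\E_\pm e_n^2=O(n^{-3/2})$ of the Bayes risk $r_n^s(a)$ for
\emph{both} priors.

Let $d_n^s$ be the derivative of the risk of $\varphi$ in direction $v$.  With
$\sigma^2=\omega\T I\omega$ and $\phi$ the normal density, the central limit
theorem gives
\[
 n^{-1/2}\E_\pm\Bigl\{\varphi\sum_iA(X_i)\Bigr\}\longrightarrow
 \zeta:=(\omega\cdot J)\phi(\sigma)/\sigma\neq0.
\]
The two values of $\pi_-$ differ by $\{1+o(1)\}/(4\sqrt n)$.  Therefore
$d_n^{3/4}-d_n^{1/4}\to\zeta/2$.

Both priors converge to the uniform one, so by Lemma~\ref{lem:gauss} their
values of $G_n$ have a common limit $G$, along any $a_n\to a$.  If Gaussian
transfer held, \eqref{eq:envelope} would give, for each fixed real $t$,
\[
 tG+o(1)=n\{r_n^s(a+tv/n)-r_n^s(a)\}\leq td_n^s+Ct^2+o(1).
\]
The inequality comes from using $\varphi$ at $a+tv/n$.  Taking small $t$ of
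both signs gives $d_n^s\to G$ for both $s$, a contradiction.
\end{proof}

To state the deficiency bound, consider all ways of producing the drift $J$ by
jumps in $\Gamma$, and record the covariance that the jumps add:
\[
 \cJ=\Bigl\{\sum_i\alpha_i\gamma_i\gamma_i\T:\ \alpha_i\geq0,\
 \gamma_i\in\Gamma,\ \sum_i\alpha_i\gamma_i=J\Bigr\},\qquad
 K(\theta)=\inf_{Q\in\cJ}\kappa(\dot I+Q).
\]
The sums are finite.  If $J\in\Gamma^\circ$, then $JJ\T/\alpha\in\cJ$ for all
$\alpha>0$, so $K(\theta)\leq\kappa(\dot I)$.

\begin{theorem}[Deficiency at every resolution]
\label{thm:deficiency}
Let $a_n\to a\in\cA$, $v_n\to v$, and $0<\eps_n\to0$, all at arbitrary rates.
Put $b_n=a_n+\eps_nv_n$.  Then
\begin{equation}
 \limsup_n\eps_n^{-1}\delta(\cE^n_{a_n},\cE^n_{b_n})\leq\sup_\Theta K(\theta).
 \label{eq:upper}
\end{equation}
If $J\in\Gamma^\circ$ at $(\theta,a)$ for every $\theta\in\Theta$, then
\begin{equation}
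 \eps_n^{-1}\delta(\cE^n_{a_n},\cE^n_{b_n})\longrightarrow
 \max_{\theta\in\Theta}\kappa\{\dot I(\theta,a)\}.
 \label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
Choose finite problems attaining the deficiency up to $o(\eps_n)$.  By
\eqref{eq:envelope}, at some point between $a_n$ and $b_n$ the value $-D_n$ is
at least the normalized deficiency minus $o(1)$.  Apply
Theorem~\ref{thm:tangent} at these points.  For $Q\in\cJ$,
\eqref{eq:voronoi} gives $|c\cdot J|\leq\frac12\tr(MQ)$, and hence
\[
 \tfrac12\tr(M\dot I)-c\cdot J\leq\tfrac12\tr\{M(\dot I+Q)\}
 \leq\kappa(\dot I+Q).
\]
This proves \eqref{eq:upper} and the upper half of \eqref{eq:sharp}.

For the lower half, localize the problem of Lemma~\ref{lem:gauss}, with
$C=\dot I$, at an interior point $\theta_0$.  By that lemma and
Theorem~\ref{thm:dichotomy}, $-D_n\geq\kappa(\dot I)-\eta-o(1)$ uniformly
between $a_n$ and $b_n$.  Integrate, let $\eta\to0$, and use continuity in
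$\theta_0$.
\end{proof}

The sample size is not a smooth calibration, but replacing a block by one of a
different length handles it.

\begin{theorem}[One additional observation]
\label{thm:one-more}
Fix $a$.  If the score is nonlattice at every $\theta\in\Theta$, then
\[
 n\,\delta(\cE_a^n,\cE_a^{n+1})\longrightarrow\tfrac14\E|\chi_d^2-d|.
\]
\end{theorem}

\begin{proof}
Take any sequence of problems, their Bayes rules at sample size $n$, and a
subsequence as in the proof of Theorem~\ref{thm:tangent}.  Here $c=0$, so
$\cR=0$.  For $j=\pm1$, we claim that along this subsequence
\begin{equation}
 \limsup n(r_{n+j}-r_n)\leq-\frac j2\int\tr(MI)\dd\pi,
 \label{eq:claim}
\end{equation}
where both risks refer to the $n$th problem.  Passing to a further subsequence,
we may assume that the upper limit is a limit.

Let $Y$ now be a block of size $m+j$.  Let $u_\tau(y,x)\geq0$ be admissible
with $\int u_\tau(y,x)P_\tau^m(\mathrm dx)=1$.  Given $n+j$ observations, replace
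the first block $y$ by a draw from
$u_{\widehat\theta}(y,x)P^m_{\widehat\theta}(\mathrm dx)$ and apply the Bayes
rule for size $n$.  This shows that
$r_{n+j}-r_n\leq\int\E\{LF(\theta,\widehat\theta,X)\}\dd\pi_n$, where
\[
 F(\theta,\tau,x)=\frac{p^m_\tau(x)}{p^m_\theta(x)}
 \int u_\tau(y,x)P_\theta^{m+j}(\mathrm dy)-1.
\]
With $f=F(\theta,\theta,\cdot)$, the gradient at $\tau=\theta$ is
$\nabla_\theta f+\int u(y,x)\{S(x)-S(y)\}P_\theta^{m+j}(\mathrm dy)$.  Moreover,
\[
 \E\{u|S(X)|_M^2\}=m\tr(MI)+\E\{f|S(X)|_M^2\},\qquad
 \E\{u|S(Y)|_M^2\}=(m+j)\tr(MI).
\]
Lemma~\ref{lem:plug}, the identity $\beta=MS$, and \eqref{eq:R} therefore bound
the left side of \eqref{eq:claim} by
\[
 \cR(f)-\frac j2\int\tr(MI)\dd\pi
 +\frac12\int\E\{u\,|S(X)-S(Y)|_M^2\}\dd\pi.
\]

It remains to make the last term small.  Take $u$ proportional in $x$ to
$\eps+\exp\{-|S(x)-S(y)|^2/s\}$, and let $\eps\to0$ and then $s\to0$.  Given
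$Y$, the weighted mean of $|S(X)-S(Y)|^2$ never exceeds the unweighted mean,
because the weight decreases with the distance.  It tends to $\varrho_m^2$,
where $\varrho_m$ is the distance from $S(Y)$ to the support of $S(X)$.  Adding
or deleting one observation gives $\varrho_m\leq C+|S(Y_1)|$.

Fix $\theta$ and $\eta>0$.  Since differences of support points of $S$ generate
a dense group, there are support points $s_1,\ldots,s_{l+j}$ and
$s_1',\ldots,s_l'$ whose sums differ by less than $\eta$.  With probability
tending to one as $m\to\infty$, the block $Y$ has $l+j$ distinct entries whose
scores are within $\eta/(l+1)$ of the respective $s_i$.  Replacing them by the
$s_i'$ shows that $\varrho_m\leq2\eta$.  Dominated convergence proves
\eqref{eq:claim}.

For $j=-1$, \eqref{eq:claim} and \eqref{eq:voronoi} give the upper bound
$\kappa(I)$.  For $j=1$, the problem of Lemma~\ref{lem:gauss} with $C=I$ gives
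the matching lower bound.  Finally, $\kappa(I)=\frac14\E|\chi_d^2-d|$.
\end{proof}

\section{Lattice families and experiment menus}
\label{sec:models}

We next show that the bound \eqref{eq:upper} is attained.

\begin{theorem}[Lattice exponential families]
\label{thm:lattice}
Suppose that
$p_{\theta,a}(x)=w_a(x)\exp\{\xi(\theta,a)\cdot\mathsf t(x)-\Xi(\theta,a)\}$
with $\mathsf t(x)\in\Z^d$.  If $n\eps_n\to0$ in the setting of
Theorem~\ref{thm:deficiency}, then
\[
 \eps_n^{-1}\delta(\cE^n_{a_n},\cE^n_{b_n})\longrightarrow\sup_\Theta K(\theta).
\]
\end{theorem}

\begin{proof}
Only the lower bound is needed.  Fix an interior $\theta_0$, and change
coordinates linearly so that $I(\theta_0,a)=\Id$.  The group $\Gamma$ is a
lattice.  For $M\succ0$, let
\[
 \mathsf V_M=\{\lambda:\lambda\T M\gamma\leq\tfrac12|\gamma|_M^2
 \text{ for all }\gamma\in\Gamma\}
\]
be its Voronoi cell.  The expression $\frac12\inf_{Q\in\cJ}\tr(MQ)$ is
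sublinear in $J$, and its linear minorants are given by $M\mathsf V_M$.  Hence
\begin{equation}
 N(M):=\max_{\lambda\in\mathsf V_M}\lambda\T MJ
 =\tfrac12\inf_{Q\in\cJ}\tr(MQ).
 \label{eq:dual}
\end{equation}

\emph{One rule for many priors.}  At calibration $a_n$, let $V$ be the
standardized score sum at $\theta_0$.  It lies in a coset of
$n^{-1/2}\Gamma_n$, where the lattices $\Gamma_n$ converge to $\Gamma$.  An
affine rescaling $h$ of the natural parameter makes the likelihood ratio
exactly $\exp\{h\cdot V-\Xi_n(h)\}$, with
$\Xi_n(h)=|h|^2/2+O(|h|^3/\sqrt n)$.  Fix $\sigma>0$ and use the priors
\[
 \nu_\lambda(\mathrm dh)\propto
 \exp\{-|h|^2/(2\sigma^2)+\lambda\cdot h/\sqrt n\}\,
 \ind\{|h|\leq\log^2n\}\dd h.
\]
The posterior under $\nu_\lambda$ at $V$ is exactly the posterior under $\nu_0$
at $z=V+\lambda/\sqrt n$, the latter being defined for real $z$ by the same
formula.

Let $\mathcal L$ consist of the convex combinations of $1-e^{-|z|^2}$, with
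positive weight, and functions $\varpi(z\T Cz)$.  Here $C\succeq0$, and
$\varpi$ is smooth, nondecreasing, eventually constant, and $[0,1]$-valued.
Take the loss $\ell(t-h)$ with $\ell\in\mathcal L$.  Put
$\rho=\sigma^2/(1+\sigma^2)$ and $\Psi(t)=\E\ell(t-\sqrt\rho Z)$.  By
Anderson's lemma and the first component of $\ell$, the function $\Psi$ has a
unique, well-separated minimum at zero, and $M:=\rho^2\nabla^2\Psi(0)\succ0$.

Let $\Phi_n(z,t)$ be the posterior expected loss under $\nu_0$.  For
$|z|\leq3\log n$, the posterior is $N(\rho z,\rho\,\Id)$, apart from a
negligible truncation and a factor $1+O(n^{-1/2}\log^6n)$.  Derivatives in $z$
are posterior cumulants, and $\ell$ has bounded derivatives.  Thus
$\Phi_n(z,t)-\Psi(t-\rho z)$ tends to zero together with its first two
derivatives, uniformly in these $z$ and all $t$.  Consequently
$\Phi_n(z,\cdot)$ has a unique minimizer $t_n(z)$, whose Jacobian is
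$\rho\,\Id+o(1)$.  The difference $\Phi_n\{z,t_n(y)\}-\Phi_n\{z,t_n(z)\}$ is at
least a constant times $\min(1,|y-z|^2)$.  When $|y-z|=O(n^{-1/2})$, it equals
$\frac12|y-z|_M^2+o(1/n)$.

Allow only the finitely many actions $t_n(y)$ with $y$ in the coset of $V$ and
$|y|\leq2\log n$.  If $\lambda$ is interior to $\mathsf V_M$, then
$|\gamma-\lambda|_M>|\lambda|_M$ for all nonzero $\gamma\in\Gamma$.  For large
$n$, the Bayes action under $\nu_\lambda$ is therefore $t_n(V)$ whenever
$|V|\leq\log n$.  The complementary event has probability smaller than every
power of $n$.

\emph{The derivative across the cell.}  In the limit, $V=h+Z$ with
$h\sim N(0,\sigma^2\Id)$, and $L=\ell(e)$, where $e=h-\rho V$ is
$N(0,\rho\,\Id)$ and independent of $V$.  Substituting $h=\rho V+e$ and
$Z=(1-\rho)V-e$ gives
\[
 \E\{L(ZZ\T-\Id)\}=-\E(LhZ\T)=\E\{\ell(e)(ee\T-\rho\,\Id)\}=M.
\]
So $M$ is the matrix in \eqref{eq:M}.  Write $D_n(\lambda)$ for the derivative
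under $\nu_\lambda$.  We have
$\mathrm d\nu_\lambda/\mathrm d\nu_0=1+\lambda\cdot h/\sqrt n+O\{(1+|h|^2)/n\}$.
Also, $n^{-1/2}\sum_iA(X_i)$ converges jointly to $J\cdot Z$ plus an
independent centered variable.  Since the Bayes rules agree outside a
negligible event,
\[
 D_n(\lambda)-D_n(0)\longrightarrow\E\{(\lambda\cdot h)L(J\cdot Z)\}
 =-\lambda\T MJ.
\]
Let $x$ be a limit point of $D_n(0)+\frac12\tr(M\dot I)$.
Theorem~\ref{thm:tangent} gives $|x-\lambda\T MJ|\leq N(M)$ for all interior
$\lambda$.  The cell is symmetric, so $x=0$.

Keeping the same rule at $b_n$ gives
$r_n(a_n)-r_n(b_n)\geq-\eps_nD_n(\lambda)-Cn\eps_n^2$.  Optimizing over
$\lambda$ yields
\begin{equation}
 \liminf_n\eps_n^{-1}\delta(\cE^n_{a_n},\cE^n_{b_n})
 \geq\tfrac12\tr(M\dot I)+N(M).
 \label{eq:lower}
\end{equation}
For a fixed positive definite $M$ in standardized coordinates, the right side
is continuous in $\theta_0$.  So \eqref{eq:lower} holds at boundary points too.

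\emph{Optimization over the loss.}  Let $\mathcal M$ be the closure of
$\{\E[\ell(Z)(ZZ\T-\Id)]:\ell\in\mathcal L\}$, a compact convex set.  Extend
$N$ to $\mathcal M$ by the last expression in \eqref{eq:dual}.  It is concave,
and continuous at positive definite matrices.  Letting $\sigma\to\infty$, and
mixing singular matrices with a positive definite one, extends
\eqref{eq:lower} to all $M\in\mathcal M$.  Smooth approximations of
$\ind\{z\T C_+z>\tr C_+\}$ show that
$\max_{M\in\mathcal M}\frac12\tr(MC)\geq\kappa(C)$.  The minimax theorem now
gives
\[
 \sup_{M\in\mathcal M}\inf_{Q\in\cJ}\tfrac12\tr\{M(\dot I+Q)\}
 \geq\inf_{Q\in\cJ}\kappa(\dot I+Q)=K(\theta_0).\qedhere
\]
\end{proof}

\begin{example}[Poisson and binary observations]
For $d=1$ and $\Gamma=g\Z$,
\[
 K(\theta)=\frac{(\dot I+g|J|)_+}{I\sqrt{2\pi e}}.
\]
For Poisson counts with mean $a\theta$ and $v=1$, we have $I=a/\theta$,
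$\dot I=g=1/\theta$, and $J=1$.  The deficiency caused by thinning a fraction
$o(1/n)$ of the counts is thus asymptotically twice the Gaussian prediction.
For Bernoulli observations with success probability $\sin^2(\theta+a)$, where
$\theta+a$ stays in a compact subset of $(0,\pi/2)$, the information is
identically four.  All Gaussian limits coincide.  Nevertheless,
$K(\theta)=4/\{\sqrt{2\pi e}\,\sin(2\theta+2a)\}>0$.
\end{example}

We finally return to menus.  Fix a local problem at an interior point
$\theta_0$ and a weakly compact set $\Pi$ of priors on $\cH$.  Let $R_n(a)$ be
the largest Bayes risk over $\Pi$, and let $R(a)$ be its Gaussian counterpart.
Taking all priors gives the local minimax risk.  A device $\alpha$ used in
context $q$ has calibration $a(q,\alpha)$, and the oracle has calibration
$a_\star(q)$.  All of these lie in a compact convex set $\cK\subset\cA$.  A
menu $\mathsf D$ of devices is installed first, and one of them is selected
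after $q$ is disclosed.  Define
\[
 F_{n,k}=\inf_{1\leq|\mathsf D|\leq k}\ \sup_q\ \min_{\alpha\in\mathsf D}
 \bigl[R_n\{a(q,\alpha)\}-R_n\{a_\star(q)\}\bigr],
\]
and define $A_k$ in the same way from $R$.  If each menu has a
Blackwell-greatest member in each context, adaptive routing gives the same
value \citep[Theorem~2.1]{Song2026}.

\begin{corollary}[Joint sample--menu law]
\label{cor:menu}
Suppose that either the score at $(\theta_0,a)$ is nonlattice for all
$a\in\cK$, or the loss is quadratic as in Proposition~\ref{prop:quadratic}.
Suppose that, for each $a\in\cK$, the Gaussian problem has a unique maximizing
prior in $\Pi$, with almost everywhere unique Bayes action.  Then
\begin{equation}
 \sup_{a\neq b\in\cK}
 \frac{|\{R_n(b)-R_n(a)\}-\{R(b)-R(a)\}|}{|b-a|}\longrightarrow0.
 \label{eq:lip}
\end{equation}
If also $R\{a(q,\alpha)\}-R\{a_\star(q)\}\geq c_0|a(q,\alpha)-a_\star(q)|$ for
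some $c_0>0$ and all $q,\alpha$, then $F_{n,k}=A_k\{1+o(1)\}$ uniformly in $k$.
\end{corollary}

\begin{proof}
It suffices to treat convergent sequences $a_n\neq b_n$ with convergent
directions $(b_n-a_n)/|b_n-a_n|$.  Lemma~\ref{lem:gauss} and compactness of
$\Pi$ give $R_n\to R$ uniformly on $\cK$, which settles the case of distinct
limits.

Suppose both sequences tend to $a$.  We use the endpoint-prior comparison of
\citet{Song2026}: the increment $R_n(b_n)-R_n(a_n)$ lies between the Bayes-risk
increments for maximizing priors at $a_n$ and at $b_n$.  By uniqueness, both
priors converge to the Gaussian maximizer at $a$.  By \eqref{eq:envelope},
Theorem~\ref{thm:tangent}, Proposition~\ref{prop:quadratic}, and
Lemma~\ref{lem:gauss}, both increments are $|b_n-a_n|\{G+o(1)\}$, where $G$ is
the Gaussian derivative for that prior.  The same comparison applies to $R$,
for which the Gaussian derivative formula is exact.  This proves
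\eqref{eq:lip}.  Under the growth condition, every excess risk in $F_{n,k}$ is
$1+o(1)$ times its Gaussian counterpart, uniformly in $(q,\alpha)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For a fixed smooth model, differential Gaussian transfer does not require an
ordering of the experiments.  What can obstruct it is a lattice in the score
distribution that the calibration displaces.  On a lattice, one rule stays
Bayes over a whole cell of prior tilts, while the derivative of its risk
changes across that cell.  The counterexample in \citet{Song2026} has a
different source, since its model changes with $n$.

The results have definite limits.  Losses are bounded, and the compactness
argument gives no convergence rate.  The error bounds and growing localization
radii of \citet{Song2026} are therefore not recovered.  For lattice scores,
\eqref{eq:upper} is shown to be sharp only for exponential families with
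$n\eps_n\to0$.  Curved families and the transition at $\eps_n$ of order $1/n$
remain open.

The theory is also of first order in the calibration.  This is the reason for
the linear-growth condition in Corollary~\ref{cor:menu}.  At a stationary
optimum of $R$, a second-order theory would be needed.  Finally, the proof uses
the symmetry of an i.i.d.\ sample, and it does not cover adaptive routing among
incomparable experiments.

\appendix
\section{Proof of the plug-in expansion}
\label{app:plug}

\begin{proof}[Proof of Lemma~\ref{lem:plug}]
\emph{The estimator.}  Probabilities of the sets in a countable generating
algebra separate the laws $P_{\theta,a_0}$.  Their $\theta$-gradients span
$\R^d$ at each point because $I$ is nonsingular.  By compactness, finitely many
indicators form a vector $T$ for which $\theta\mapsto\E_{\theta,a_0}T$ is an
injective immersion on $\Theta$.  Then $(\theta,a)\mapsto(\E_{\theta,a}T,a)$
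embeds a neighborhood of $\Theta\times\{a_0\}$.  After shrinking this
neighborhood, there is a globally defined $C^2$ map $\Upsilon$ with
$\Upsilon(\E_{\theta,a}T,a)=\theta$ on it.  Compose $\Upsilon$ with a smooth
map into $\Theta^+$ that is the identity near $\Theta$; a mollified metric
projection will do.  Put
\[
 \widehat\theta=\Upsilon(\overline T,a),\qquad
 \psi=\partial_t\Upsilon(\E T,a)(T-\E T),
\]
where $\overline T$ averages over $X_{m+1},\ldots,X_n$.  Then
$\E|\widehat\theta-\theta|=O(n^{-1/2})$.

To make $\psi$ nearly efficient, use truncation and a partition of unity on
$\Theta$.  They give a bounded vector $T'$ and a smooth matrix $C(\theta)$ such
that, at $a_0$, $\chi=C(\theta)(T'-\E T')$ is as close to $I^{-1}S$ in
$L^2(P_\theta)$ as we wish, uniformly in $\theta$.  Replace $\widehat\theta$ by
$\widehat\theta+C(\widehat\theta)(\overline{T'}-\E_{\widehat\theta,a}T')$,
mapped into $\Theta^+$ as before.  The new estimator has the same form, with
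statistic $(T,T')$.  Its influence function is
$\chi+\{\Id-\E(\chi S\T)\}\psi$, which can be made uniformly within $\eta$ of
$I^{-1}S$.  We keep the notation $T,\Upsilon,\psi$ for the new estimator.

\emph{An orthogonality bound.}  Let $n\geq2m$.  Let $\varphi$ be a
square-integrable function of the sample that is centered in the first block,
given the other observations, and symmetric in those observations.  Let
$\varphi'$ be obtained by resampling the second block.  We claim that
\begin{equation}
 |\E(L\varphi)|\leq\lfloor n/m\rfloor^{-1/2}\|\varphi\|_2
 +\|\varphi-\varphi'\|_2.
 \label{eq:orth}
\end{equation}
Form $\lfloor n/m\rfloor$ disjoint blocks.  Let $\varphi_i$ be the copy of
$\varphi$ in which block $i$ plays the first role, and let $\E_i$ integrate out
that block.  By symmetry of $L$, $|\E(L\varphi)|$ is at most the $L^2$ norm of
the average of the $\varphi_i$.  Since $\E_i\varphi_i=0$, for $i\neq j$ we have
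\[
 \E(\varphi_i\varphi_j)
 =\E\{(\varphi_i-\E_j\varphi_i)(\varphi_j-\E_i\varphi_j)\}
 \leq\|\varphi-\varphi'\|_2^2.
\]
This proves \eqref{eq:orth}.

\emph{The expansion.}  Put $U=\overline T-\E T$, which is independent of the
first block.  Let $\zeta$ be a smooth cutoff, equal to one near zero and
supported in a small fixed ball.  Define
\[
 \mathsf F(z)=\zeta(z)F\{\theta,\Upsilon(\E T+z,a),\cdot\}
 +\{1-\zeta(z)\}F(\theta,\theta,\cdot).
\]
This map takes values in the centered functions of $L^2(P_\theta^m)$ and has
two bounded derivatives.  By Hoeffding's inequality and the $L^1$ bound on $F$,
replacing $F(\theta,\widehat\theta,\cdot)$ by $\mathsf F(U)$ causes an
exponentially small error.

Let $\varphi=\mathsf F(U)-\mathsf F(0)-\mathsf F'(0)U$, evaluated at $X$.  Then
$\|\varphi\|_2=O(n^{-1})$.  Resampling one block changes $U$ by $O(1/n)$, and
the remainder has derivative $O(|U|)$.  Hence
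$\|\varphi-\varphi'\|_2=O(n^{-3/2})$, and \eqref{eq:orth} gives
$n\E(L\varphi)=O(n^{-1/2})$.

Write $w=\nabla_\tau F(\theta,\theta,\cdot)$, which is centered.  The linear
term is $w(X)$ dotted with the average of $\psi(X_i)$ over $i>m$.  By symmetry,
it contributes $n\E\{L\,w(X)\cdot\psi(X_n)\}$.  Decompose $w$ into Hoeffding
components.  Those of order one contribute exactly
$\E\{\beta_n(X)\cdot w(X)\}$.  A component of order $j\geq2$, multiplied by
$\psi(X_n)$, is degenerate of order $j+1$.  By symmetry and Bessel's
inequality, its inner product with $L$ is $O(n^{-(j+1)/2})$.  These components
contribute $O(n^{-1/2})$, which proves \eqref{eq:plug}.
\end{proof}

\end{document}
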